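# A Short Proof of the Convergence Theorem for Irregular Cellular Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*— The main theorem of Esnaashari and Meybodi states that an irregular cellular learning automaton (*ICLA*) with linear reward-penalty learning converges in distribution, and that the limiting mean probability of each action is inversely proportional to the average penalty it receives. We give a short, self-contained proof for their synchronous model, with any finite graph, any local rule with penalties in (0, 1], and any learning parameters in (0, 1). Convergence follows by summing a single one-step inequality. The proportionality is exact when the average penalty of an action means the expected penalty given that the action is selected. An example shows that two other readings of this phrase make the statement false, even as the learning parameter tends to zero.**

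***Index Terms*— Irregular cellular learning automata, Coupling, Steady-state analysis, Markov process.**

## I. Introduction

A learning automaton (*LA*) repeatedly draws an action from a probability vector and adjusts the vector according to the penalty it receives. For one linear reward-penalty automaton in a fixed environment, the mean vector obeys a linear recursion, whose limit is inversely proportional to the expected penalties [2]. An ICLA [1] has an LA at each vertex of a graph, and each penalty depends on the actions of the neighbors. The recursion for the mean is then no longer closed.

The main result of [1], Theorem 4, extends the classical conclusion to ICLA. Its proof uses distance diminishing processes, an approximating ordinary differential equation (*ODE*), Brouwer's theorem, and a Lyapunov function. It requires small learning parameters.

An ICLA iterates contractions chosen with state-dependent probabilities, and such processes have a long history [3], [4]. One approach studies the transition operator, through spectral theory [5], [6] or through equicontinuity and a maximum principle [7]. Another, going back to Harris [8], couples two runs, bounds from below the probability that they agree forever, and restarts after each failure; see [9] for a general version. A third compares the laws of entire trajectories, as in [10]. The ready-made criteria [6, Theorem 2.3] and [9, Proposition 3.1] assume that the laws of the next map at any two states overlap, which can fail for an ICLA.

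In this paper, we use the usual coupling and exhibit a function $Y\in[0,1]$ of the two runs whose expected increase in one step is at least a constant times the probability that they disagree. Summing over time proves convergence, and one expectation of the update rule gives the proportionality. No operator estimates, stopping times, martingale limit theorems, or ODE are needed. The tools are the weighted AM–GM inequality and the weak compactness of probability laws on a compact set.

The closest idea in earlier work is to reshape a distance so that a coupling contracts it [11], [12], [13]. Our contribution is the explicit function $Y$, which reduces the verification to a few lines and which we have not found in the literature. The calculation of the mean adapts the one for a single automaton [2].

One point of interpretation must be settled. In [1], the average penalty of an action is defined at a fixed configuration, as the expected penalty given that the action is selected. The theorem, however, concerns a random configuration, and we use the same conditional expectation there. The proof in [1] instead identifies the limiting mean with an equilibrium of the ODE. We show that this identification is false in general. For a common learning parameter tending to zero, we recover it whenever the ODE has a globally attracting equilibrium.

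Section II fixes the model. Section III contains the whole proof of the main theorem. Section IV and the appendices deal only with the point of interpretation, and Section V concludes.

## II. The ICLA Model

The cells $1,\dots,n$ are the vertices of a graph. Cell $i$ has $m_i\ge2$ actions, a learning parameter $a_i\in(0,1)$, and a local rule $\mathcal F^i$ that maps the actions of the cell and its neighbors to a penalty in $(0,1]$. Positivity of the penalties is the assumption made in [1] after Definition 7.

### A. Evolution

**Definition 1.** A *configuration* is a tuple $p=(p_1,\dots,p_n)$, where $p_i=(p_{ir})_r$ is a probability vector on the actions of cell $i$. The compact convex set of all configurations is denoted by $\mathcal K$.

In one step, the cells independently draw actions $\alpha_i\sim p_i$ and receive penalties $\beta_i=\mathcal F^i(\alpha)$. The next configuration $p'$ is given by

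$$
p_i'=(1-a_i)p_i+a_iv_i,\qquad
v_{ir}=\begin{cases}1-\beta_i,& r=\alpha_i,\\[2pt] \beta_i/(m_i-1),& r\ne\alpha_i.\end{cases}\tag{1}
$$

Note that $v_i$ is a probability vector determined by the joint action $\alpha$. Rule (1) is equations (9)–(10) of [1], where the model is called an *ICLA with $SL_{RP}$ learning automata*. We write $p(k)$ for the configuration after $k$ steps.

### B. Average Penalties

At a fixed configuration $p$, let $d_{ir}(p)$ be the expected penalty of cell $i$ when it selects $r$, and let $D_i(p)=\sum_r p_{ir}d_{ir}(p)$. Both are positive polynomials on $\mathcal K$.

**Definition 2.** Let one step be taken from a random configuration $p$. The *mean probability* of action $r$ of cell $i$ is $\bar p_{ir}=\mathrm E[p_{ir}]=\Pr[\alpha_i=r]$. When it is positive, the *average penalty received by that action* is

$$
\bar d_{ir}=\mathrm E[\beta_i\mid\alpha_i=r]=\frac{\mathrm E[p_{ir}d_{ir}(p)]}{\mathrm E[p_{ir}]}.\tag{2}
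$$

The *average penalty of the cell* is $\bar D_i=\mathrm E[\beta_i]=\mathrm E[D_i(p)]$.

If $p$ is not random, these penalties are $d_{ir}(p)$ and $D_i(p)$, as in [1, Definition 7].

## III. Behavior of ICLA

### A. Coupling Two Runs

For configurations $p$ and $q$, define the overlap at cell $i$ by

$$
s_i=\sum_r\min(p_{ir},q_{ir})=1-\tfrac12\|p_i-q_i\|_1 .
$$

Run two copies of the ICLA, from $p$ and from $q$, using the standard maximal coupling independently at each cell. That is, for each $r$, both copies of cell $i$ select $r$ with probability $\min(p_{ir},q_{ir})$. With the remaining probability $1-s_i$, they draw independently from $(p_i-q_i)^+/(1-s_i)$ and $(q_i-p_i)^+/(1-s_i)$, respectively. Each copy on its own evolves as in Section II. Put

$$
S=\prod_i s_i,\qquad Y=\prod_i s_i^{\,2/a_i}.
$$

Both lie in $[0,1]$, and $S$ is the probability that the copies select the same joint action. Primes denote values after one coupled step.

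### B. The One-Step Inequality

**Lemma 1.** There is an $\eta>0$ such that $\mathrm E[Y']\ge\eta$ for all $p,q\in\mathcal K$.

***Proof*:** Let $\varepsilon>0$ be the smallest value taken by the local rules, and let $\delta=\min_i\{\min(1-a_i,\,a_i\varepsilon)/m_i\}$. With probability at least $\prod_i m_i^{-1}$, every cell of the first copy selects one of its most probable actions. By (1), that action keeps probability at least $(1-a_i)/m_i$, and every other action gets at least $a_i\varepsilon/(m_i-1)$. All entries of $p'$ are then at least $\delta$, so $s_i'\ge\sum_r\delta q'_{ir}=\delta$. Take $\eta=\prod_i(\delta^{2/a_i}/m_i)$. ■

**Lemma 2.** For all $p,q\in\mathcal K$, we have $Y\le S\,\mathrm E[Y']$.

***Proof*:** If $S=0$ then $Y=0$, so assume $S>0$. With probability $S$ the joint actions agree, and both copies use the same vectors $v_i$ in (1). In that case the weighted AM–GM inequality gives

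$$
s_i'=(1-a_i)s_i+a_i\ \ge\ s_i^{\,1-a_i}\quad\text{for all } i,
$$

so $Y'\ge Y/S^2$. Hence $\mathrm E[Y']\ge S\cdot Y/S^2$. ■

Together, the two lemmas give

$$
\mathrm E[Y']-Y\ \ge\ (1-S)\,\mathrm E[Y']\ \ge\ \eta\,(1-S).\tag{3}
$$

### C. Convergence Results

**Theorem 1** (Theorem 4 of [1]). Consider an ICLA with $SL_{RP}$ learning automata, penalties in $(0,1]$, and learning parameters in $(0,1)$. There is a stationary law $\pi$ on $\mathcal K$ such that $p(k)$ converges in distribution to $\pi$ from every initial configuration, fixed or random. Under $\pi$, the quantities of Definition 2 satisfy

$$
\bar p_{ir}=\frac{\bar D_i}{m_i\,\bar d_{ir}}\quad\text{for all } i,r.\tag{4}
$$

Thus, within each cell, the mean probability of an action is inversely proportional to the average penalty it receives.

***Proof*:** Couple two runs $p(k)$ and $q(k)$ with arbitrary initial laws. Take expectations in (3) and sum over $k$. The left side telescopes and $0\le Y\le1$, so $\sum_k\mathrm E[1-S(k)]\le1/\eta$. The metric $\rho(p,q)=\max_i\frac12\|p_i-q_i\|_1$ is at most $1-S$. Therefore every function $\varphi$ that is 1-Lipschitz for $\rho$ satisfies

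$$
\sum_{k\ge0}\big|\mathrm E\,\varphi(p(k))-\mathrm E\,\varphi(q(k))\big|\le 1/\eta.\tag{5}
$$

If we give $q(0)$ the law of $p(1)$, then $q(k)$ has the law of $p(k+1)$, and (5) shows that $\mathrm E\,\varphi(p(k))$ converges. For arbitrary $q(0)$, (5) shows that the limit does not depend on the initial law. Laws on the compact set $\mathcal K$ have weakly convergent subsequences and are determined by their integrals of Lipschitz functions. Hence all runs converge in distribution to one law $\pi$. This law is stationary, because $p\mapsto\mathrm E[\varphi(p')\mid p]$ is continuous for continuous $\varphi$.

Now take one step from $p\sim\pi$, and put $w_{ir}=\mathrm E[\beta_i\mathbf 1\{\alpha_i=r\}]$. Stationarity and (1) give

$$
\bar p_{ir}=\mathrm E[v_{ir}]=\bar p_{ir}-w_{ir}+\frac{\bar D_i-w_{ir}}{m_i-1}.
$$

Thus $w_{ir}=\bar D_i/m_i>0$. In particular $\bar p_{ir}>0$, and $w_{ir}=\bar p_{ir}\bar d_{ir}$ yields (4). ■

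**Remark 1.** Inequality (3) also gives a geometric rate. Let $a_0=\min_i a_i$. Since $S^{2/a_0}\le Y\le S$, Bernoulli's inequality gives $\rho\le1-Y\le(2/a_0)(1-S)$. Then (3) implies $\mathrm E[1-Y']\le(1-a_0\eta/2)(1-Y)$. Taking $q(0)\sim\pi$, we get $|\mathrm E\,\varphi(p(k))-\int\varphi\,d\pi|\le(1-a_0\eta/2)^k$ for 1-Lipschitz $\varphi$.

**Remark 2.** The penalties may also be random. Suppose that, given $\alpha$, they are drawn independently from laws on $[0,1]$ that depend only on $\alpha$ and have means $\mathcal F^i(\alpha)>0$. Give both copies the same penalties when their joint actions agree. Since $\Pr[\beta_i\ge\varepsilon/2\mid\alpha]\ge\varepsilon/2$, Lemma 1 holds with $\varepsilon/2$ in the definition of $\delta$ and an extra factor $(\varepsilon/2)^n$ in $\eta$. The rest of the proof is unchanged.

### D. Expediency

The expediency inequality of [1] compares the penalty of a cell with the unweighted mean of the penalties of its actions. For the penalties of Definition 2, it follows at once.

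**Corollary 1.** Under the law $\pi$ of Theorem 1, $\bar D_i\le\frac1{m_i}\sum_r\bar d_{ir}$. The inequality is strict unless $\bar d_{i1},\dots,\bar d_{im_i}$ are all equal.

***Proof*:** Summing (4) over $r$ shows that $\bar D_i$ is the harmonic mean of these numbers. ■

A constant local rule shows that the exception is necessary.

## IV. Small Learning Parameters and an Example

In this section, all cells have the same learning parameter $a$, and $\pi_a$ is the limit law of Theorem 1. The ODE used in [1] is $\dot p=f(p)$, where

$$
f_{ir}(p)=\mathrm E[v_{ir}\mid p]-p_{ir}=\frac{D_i(p)-m_ip_{ir}d_{ir}(p)}{m_i-1}.\tag{6}
$$

### A. The Globally Stable Case

It is asserted in [1] that this ODE always has a globally attracting equilibrium. Whenever it does, the description of the limit in [1, equation (22)] follows from Theorem 1.

**Theorem 2.** Suppose that every solution of $\dot p=f(p)$ in $\mathcal K$ tends to one point $p^*$. Then, as $a\to0$, the law $\pi_a$ converges weakly to the point mass at $p^*$, and

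$$
\bar d_{ir}\to d_{ir}(p^*),\qquad \bar p_{ir}\to p^*_{ir}=\frac{D_i(p^*)}{m_i\,d_{ir}(p^*)}.
$$

***Proof*:** Every limit point of $\pi_a$ is invariant under the flow of the ODE. Appendix A has the details. ■

### B. An Example with Four Cells

One might try to read the average penalty in Theorem 1 as $d_{ir}(\bar p)$ or as $\mathrm E[d_{ir}(p)]$. The following example rules out both readings.

Cells 1, 2, 3 form a triangle, and cell 4 is adjacent to cell 1. Every cell has actions $\pm1$. Let $M$ be the majority of $\alpha_1,\alpha_2,\alpha_3$, and set

$$
\beta_i=\begin{cases}1/10,&\alpha_i=M,\\ 9/10,&\alpha_i\ne M\end{cases}\quad(i\le3),\qquad
\beta_4=\begin{cases}(2+\alpha_1)/4,&\alpha_4=+1,\\ 1/2,&\alpha_4=-1.\end{cases}
$$

**Theorem 3.** For this ICLA, the ODE has at least three equilibria. Under $\pi_a$, both actions $r$ of cell 4 satisfy $d_{4r}(\bar p)=\mathrm E[d_{4r}(p)]=1/2$ for every $a\in(0,1)$. Nevertheless,

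$$
\liminf_{a\to0}\ \bar p_{4,+}>1/2 .
$$

***Proof*:** The triangle reduces to a one-dimensional chain, and stationarity is applied to two test functions. Appendix B has the details. ■

Either alternative reading would force $\bar p_{4,+}=1/2$, so neither holds even asymptotically. The example also disproves the global stability and uniqueness claims in [1, Theorem 3 and Corollary 3]. The limit law is unique, but the equilibrium of the ODE need not be.

## V. Conclusion

For an ICLA with $SL_{RP}$ learning automata and positive penalties, convergence in distribution follows by summing inequality (3), and inverse proportionality follows by averaging the update rule. Both hold for all learning parameters in $(0,1)$, with the penalty of an action averaged over the occasions on which it is selected. The ODE is not needed for either conclusion, and its equilibria do not in general describe the limiting mean.

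## Appendix A

The test-function arguments in both appendices are of a kind standard in constant-step stochastic approximation; see [14].

***Proof of Theorem 2*:** The field $f$ is polynomial, $\mathcal K$ is compact and convex, and $p+f(p)\in\mathcal K$ for $p\in\mathcal K$. The ODE therefore has a smooth flow $\Psi_t$ that maps $\mathcal K$ into itself for $t\ge0$. For $\varphi$ smooth near $\mathcal K$ and $p\sim\pi_a$, stationarity and Taylor's formula give

$$
0=\frac1a\,\mathrm E[\varphi(p')-\varphi(p)]=\int\nabla\varphi\cdot f\,d\pi_a+O(a).\tag{7}
$$

This identity holds for every local rule. It shows that any weak limit point $\mu$ of $\pi_a$ as $a\to0$ satisfies $\int\nabla\varphi\cdot f\,d\mu=0$.

Apply this to $\varphi\circ\Psi_t$. Since $\nabla(\varphi\circ\Psi_t)\cdot f=\partial_t(\varphi\circ\Psi_t)$, the integral $\int\varphi\circ\Psi_t\,d\mu$ is constant in $t$. Letting $t\to\infty$ gives $\int\varphi\,d\mu=\varphi(p^*)$ by dominated convergence. Hence $\pi_a$ tends to the point mass at $p^*$.

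Equation (4) reads $m_i\mathrm E[p_{ir}d_{ir}(p)]=\mathrm E[D_i(p)]$. In the limit it becomes $m_ip^*_{ir}d_{ir}(p^*)=D_i(p^*)>0$. In particular $p^*_{ir}>0$, and (2) gives $\bar d_{ir}\to d_{ir}(p^*)$. ■

## Appendix B

***Proof of Theorem 3*:** Put $u_i=p_{i,+}-p_{i,-}$ for $i\le3$, and $x=p_{4,+}$. For $i\le3$ we have $v_{i,+}-v_{i,-}=\alpha_i(1-2\beta_i)=\frac45M$, so

$$
u_i'=u_i+a\left(\tfrac45M-u_i\right).
$$

If $u_1,u_2,u_3$ start at $0$, they stay equal, and their law stays symmetric about $0$. By Theorem 1, under $\pi_a$ they have a common value $u$ with a symmetric law. Since $d_{4,+}(p)=(2+u_1)/4$ and $d_{4,-}(p)=1/2$, this proves the assertion about the penalties of cell 4.

We have $M=(\alpha_1+\alpha_2+\alpha_3-\alpha_1\alpha_2\alpha_3)/2$. When $u_1=u_2=u_3=u$, it follows that $\mathrm E[M\mid p]=(3u-u^3)/2$. Together with (6), this gives

$$
\mathrm E[u'-u\mid p]=a\,g(u),\qquad \mathrm E[x'-x\mid p]=\frac a4\big(2-(4+u)x\big),
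$$

where $g(u)=u(1-2u^2)/5$. The three points with $u\in\{0,\pm1/\sqrt2\}$ and $x=2/(4+u)$ are therefore equilibria.

From now on, expectations refer to one step from $\pi_a$. The function $\psi(u)=(1-2u^2)^2$ has first derivative $-40g(u)$ and second derivative $8(6u^2-1)$. Expanding $\mathrm E[\psi(u')-\psi(u)]=0$ to second order and dividing by $4a$, we obtain

$$
10\,\mathrm E[g(u)^2]=a\,\mathrm E\Big[(6u^2-1)\big(\tfrac45M-u\big)^2\Big]+O(a^2).\tag{8}
$$

This has two consequences. First, $\mathrm E|g(u)|=O(\sqrt a)$. Second, $c=\liminf_{a\to0}\mathrm E[u^2]$ is positive. Indeed, if $\mathrm E[u^2]\to0$ along a sequence $a\to0$, the right side of (8) would be $-\frac{16}{25}a+o(a)$, whereas the left side is nonnegative.

Finally, apply (7) to $\varphi=x/(4+u_1)$:

$$
\frac14\,\mathrm E\Big[\frac2{4+u}-x\Big]=\mathrm E\Big[\frac{x\,g(u)}{(4+u)^2}\Big]+O(a)=O(\sqrt a).
$$

By the symmetry of $u$,

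$$
\mathrm E\Big[\frac2{4+u}\Big]=\mathrm E\Big[\frac8{16-u^2}\Big]\ge\frac12+\frac{\mathrm E[u^2]}{32}.
$$

Hence $\liminf_{a\to0}\mathrm E[x]\ge\frac12+\frac c{32}>\frac12$. ■
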